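# Tight Limits on Using the Exact Problem to Approximate Many Objectives Combined into One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mittal and Schulz obtain approximation schemes for combinations of a fixed number $m$ of nonnegative linear objectives over a set $X\subseteq\{0,1\}^d$ whose exact problem is solvable in pseudo-polynomial time. We determine how large the exponent of such an algorithm must be when the objectives are combined by a monotone norm and only a constant ratio $\alpha$ is required. The answer is a codimension $\kappa$ that depends on the norm and on $\alpha$. For the maximum of the objectives, $\kappa=\lceil m/\lfloor\alpha\rfloor\rceil$.

Exact problems with targets $O(d^\kappa)$ suffice for ratio $\alpha+\epsilon$. In the oracle model, targets smaller by a polylogarithmic factor do not suffice for ratio $\alpha$, even with nearly exponentially many calls. If all targets up to $C$ can be handled in time $C^a$ times a polynomial, ratio $\alpha+\epsilon$ takes time $N^{a\kappa+O(1)}$ on inputs of length $N$. We construct a problem of this kind, with instances defined by a promise, on which no deterministic algorithm attains ratio $\alpha$ in time $O(N^{a\kappa-\delta})$ for any $\delta>0$, unless NP = RP. For a second constructed problem, which has no promise and a pseudo-polynomial exact problem, the maximum is NP-hard to approximate within $m^{1-\delta}$ when $m$ is part of the input.

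*Subject classifications:* analysis of algorithms; computational complexity; multiple criteria; robust optimization.

## 1. Introduction

An algorithm that finds a solution of exactly prescribed weight can control several objectives at once. Suppose, for example, that we want a solution $x\in X\subseteq\{0,1\}^d$ whose largest cost over $m$ scenarios is small. We can round the $m$ costs and write them as the digits of one integer weight. Prescribing that weight then prescribes all the rounded costs.

This reduction is due to Papadimitriou and Yannakakis (2000). Mittal and Schulz (2013) built on it a general framework for the problem

$$\text{minimize } h(f_1(x),\dots,f_m(x)),\qquad x\in X, \tag{1}$$

where the $f_i$ are linear with nonnegative coefficients and $h$ is monotone with polynomially bounded growth. They give a fully polynomial-time approximation scheme (FPTAS) for fixed $m$ whenever the *exact problem*, finding $x\in X$ with $c\cdot x=K$, is solvable in pseudo-polynomial time. The numbers passed to the exact algorithm are of order $(d^2/\epsilon)^{m+1}$. Thus $m$ appears in the exponent of $d$ even when $\epsilon$ is constant.

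For particular problems this can be avoided. For instance, the makespan on $m$ unrelated machines has a scheme that is linear in the number of jobs for fixed $m$ and $\epsilon$ (Jansen and Porkolab 2001). One might hope that sampling, hashing or better rounding would give a similar improvement of the whole framework. This paper shows that they cannot, and finds the correct exponent for every monotone norm and every constant ratio.

### 1.1. Results

Our bounds use an integer $\kappa=\kappa_h(\alpha)$ between $1$ and $m$, defined in §2. It is the number of linear equations needed to confine a nonnegative vector to the region where $h$ is at most $\alpha$ times its value at a given point.

**1.1.1. The Size of the Numbers.** Fix a monotone norm $h$, a ratio $\alpha\ge1$ and $\epsilon>0$. Targets of size $O(d^\kappa)$ suffice to solve (1) within $\alpha+\epsilon$ (Theorem 3.2). With oracle access to the exact problem and targets at most $(d/\log^{19}d)^\kappa$, a randomized algorithm cannot guarantee ratio $\alpha$, even with $\exp(d/\log^{19}d)$ calls (Theorem 4.3). This bound is unconditional.

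**1.1.2. The Running Time.** Say that a problem has *degree* $a$ if its exact problem can be solved for all targets up to $C$ in time $C^a$ times a polynomial. Ratio $\alpha+\epsilon$ is then attainable in time $O(N^{a\kappa+b})$, where $N$ is the input length and $b$ is independent of $m,h,\alpha$ and $\epsilon$.

For every $a$ we construct one problem of degree $a$ on which, for all $h$, $\alpha$ and $\delta>0$, no deterministic algorithm attains ratio $\alpha$ in time $O(N^{a\kappa-\delta})$, unless NP = RP (Corollary 5.3). No exponential-time hypothesis is used. The instances are defined by a promise, on which both the exact algorithm and the approximation algorithm may rely.

**1.1.3. Robust Optimization.** For the maximum of $m$ objectives, $\kappa=\lceil m/\lfloor\alpha\rfloor\rceil$. In particular, ratio $1.99$ needs the same exponent as ratio $1.01$.

We also give a problem of degree one whose instances are recognizable in polynomial time. When $m$ is part of the input, its min-max version is NP-hard to approximate within $m^{1-\delta}$. Unless FPT = W[P], no algorithm that is fixed-parameter tractable in $m$ improves on ratio $m$ by a computable, nondecreasing, unbounded factor (Theorem 6.3). For comparison, approximately minimizing the sum of the objectives gives ratio $(1+\epsilon)m$.

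**1.1.4. Max-Min, Product and Rational Objectives.** On the problem of §1.1.2, and under the same assumption, every constant ratio needs exponent at least $am$ for maximizing the minimum or the product of $m$ objectives, and for minimizing a sum of $m$ ratios. For a mixture of $m$ logit models with assortments restricted to $X$, ratio $\alpha$ needs exponent at least $a\lceil m/\alpha\rceil$ (§7).

All our hard problems are constructed for the purpose. They limit what can be deduced from an exact algorithm, and give no lower bound for spanning trees, paths or knapsacks individually.

### 1.2. Related Work

Chassein and Goerigk (2018) aggregate scenarios into groups and apply an FPTAS to the groups. This gives ratio $\epsilon m$ for min-max problems, for each fixed $\epsilon>0$. Our upper bound for the maximum uses the same grouping, and our lower bound shows that it is optimal for the framework.

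Earlier lower bounds address other questions. Chen et al. (2018) and Bringmann et al. (2026) give conditional bounds on the exponent of $1/\epsilon$ in scheduling, whereas our accuracy is constant. Kasperski and Zieliński (2009) prove nearly logarithmic hardness for min-max network problems with unboundedly many scenarios. Polynomial hardness in $m$ is not to be expected for spanning trees, which have a randomized $O(\log m/\log\log m)$-approximation (Chekuri et al. 2010).

The closest oracle bound is that of Lee et al. (2010). They hide good solutions of a nonlinear two-objective problem from a *linear optimization* oracle, and ask what other oracles can achieve. Doron-Arad et al. (2024) show that the exact problem itself has no pseudo-polynomial oracle algorithm for general matroids. In our setting the exact problem must remain solvable for every weight vector. We know of no earlier tight bound on the exponent at constant accuracy under this hypothesis.

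We borrow several ideas. Dobzinski and Vondrák (2012) introduced the use of list-decodable codes to turn oracle bounds into computational ones, and our decoder follows Sudan et al. (2001). The pigeonhole argument for short integer relations is the one used by Eisenbrand and Shmonin (2006). Our main lemma is related to the structure theorems for subset sums of Szemerédi and Vu (2006) and Conlon et al. (2023), in which a small subset supplies a large progression of sums. We need a computable version that preserves one exact value while changing the block sums, and we prove it directly. The running-time bound uses the universal search of Levin (1973).

### 1.3. Overview of the Construction

The coordinates are divided into $m$ blocks, and objective $i$ counts the ones in block $i$. The lower bound has three stages.

1. Make a large family of vectors with bad block sums feasible. We call them *decoys*.
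2. Show that, for any weights and any small target, a vector passing a few linear tests has exactly the same weight as some decoy.
3. Add good solutions that encode the satisfying assignments of a circuit. For small targets, the exact algorithm needs only the codewords that fail a test, and finds them by list decoding. For large targets, it has enough time to solve the circuit.

We give definitions in §2 and the algorithm in §3. The first two stages are in §4 and the third is in §5. Particular objectives are treated in §§6 and 7.

## 2. Preliminaries on the Exact Problem

A *problem* is a set of instances, each describing a nonempty set $X\subseteq\{0,1\}^d$. Algorithms need only be correct on instances of the problem. The objectives are $f(x)=Fx$ with $F\in\mathbb Q_+^{m\times d}$, and $N\ge d$ is the encoding length of the instance together with $F$. Time is measured on a random access machine with logarithmic cost. Logarithms are to base two, $\mathbf 1$ is the all-ones vector, and $x(B)=\sum_{j\in B}x_j$.

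**Definition 2.1.** A *query* is a pair $(c,C)$, where $c\in\mathbb Z_+^d$ and $C$ is a positive integer. An *answer* gives, for each $K\in\{0,\dots,C\}$, either some $x\in X$ with $c\cdot x=K$ or the statement that none exists. A problem has *degree* $a$, for an integer $a\ge1$, if queries can be answered in time $C^a$ times a polynomial in the encoding length of the instance and the query.

Weights above $C$ may be replaced by $C+1$. Hence the exact problem is solvable in pseudo-polynomial time if and only if the problem has some degree. The usual dynamic programs for knapsack and for assigning jobs to machines give degree one.

**Definition 2.2.** Let $Q\subseteq\mathbb R_+^m$ be closed and convex with $\mathbf 1\in Q$. Its *index* $\kappa(Q)$ is the least codimension of a linear subspace $L\subseteq\mathbb R^m$ such that $(\mathbf 1+L)\cap\mathbb R_+^m\subseteq Q$.

A norm $h$ is *monotone* if $h(y)\le h(y')$ whenever $0\le y\le y'$. Examples are the $\ell_p$ norms and the robust weighted objectives $\max_{w\in W}\sum_i w_i|y_i|$, where $W\subseteq\mathbb R_+^m$ is compact and every coordinate is positive in some $w\in W$.

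**Definition 2.3.** For a monotone norm $h$, a ratio $\alpha\ge1$ and a positive integer vector $u$, let

$$Q_u=\{y\in\mathbb R_+^m: h(u_1y_1,\dots,u_my_m)\le\alpha h(u)\}.$$

We set $\kappa_h(\alpha)=\max_u\kappa(Q_u)$.

Clearly $1\le\kappa_h(\alpha)\le m$. Rescaling the coordinates shows that every positive rational vector $u$ has a subspace $L$ of codimension at most $\kappa_h(\alpha)$ such that

$$h(y)\le\alpha h(u)\qquad\text{for all }y\in(u+L)\cap\mathbb R_+^m. \tag{2}$$

## 3. The Approximation Algorithm

Fix $h$, $\alpha$ and $\epsilon>0$, and let $\kappa=\kappa_h(\alpha)$. Constants in this section may depend on these choices. The algorithm encodes $\kappa$ positive combinations of the objectives in place of the objectives themselves. Positivity lets the leading digit bound all the others, so a base of order $d$ is enough.

**Lemma 3.1.** *For every positive rational vector $u$ and every $\xi>0$, there is a $\kappa\times m$ matrix $A$ of positive integers with the following property. If $y\ge0$, $0\le y^*\le u-\xi\mathbf 1$ and $\|A(y-y^*)\|_\infty\le1$, then $h(y)\le\alpha h(u)$.*

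*Proof.* Take $L$ as in (2). The set $(u+L)\cap\mathbb R_+^m$ is bounded, so $L\cap\mathbb R_+^m=\{0\}$. By Gordan's theorem, $L^\perp$ contains a strictly positive vector. It therefore has a basis of such vectors. Repeating rows if necessary, we obtain a positive real $\kappa\times m$ matrix $A_0$ with kernel $L$.

Let $A$ be $\lambda A_0$ rounded up entrywise, where $\lambda\ge1$. The hypotheses give

$$\lambda A_0y\le Ay\le\lambda A_0u+(\|u\|_1+1)\mathbf 1,$$

so $y$ is bounded independently of $\lambda$. They also give

$$\|A_0(y-y^*)\|_\infty\le(1+\|y-y^*\|_1)/\lambda.$$

For sufficiently large $\lambda$, independent of $y$ and $y^*$, there is thus $v\in L$ with $\|y-y^*-v\|_\infty\le\xi$. Then $u+v\ge y\ge0$, and (2) gives $h(y)\le h(u+v)\le\alpha h(u)$. □

**Theorem 3.2.** *For a fixed monotone norm $h$ and fixed $\alpha\ge1$, $\epsilon>0$, problem (1) can be solved within ratio $\alpha+\epsilon$ using $O(N)$ queries with $C=O(d^\kappa)$. For a problem of degree $a$, the running time is $O(d^{a\kappa}N^b)$, where $b$ depends only on the polynomial in Definition 2.1.*

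*Proof.* One query, with $C=1$ and weight one on the nonzero columns of $F$, finds a solution of value zero if there is one. Otherwise let $x^*$ be optimal and put $y^*=Fx^*$. Normalize $h(\mathbf 1)=1$. By trying $O(N)$ powers of two as scale factors for $F$, we may assume $1/2\le h(y^*)\le1$.

Let $\xi=1/\lceil4\alpha/\epsilon\rceil$. By trying a constant number of points $u\in\xi\mathbb Z^m$, we may also assume

$$y^*+\xi\mathbf 1\le u\le y^*+2\xi\mathbf 1.$$

Then $\alpha h(u)\le\alpha(1+4\xi)h(y^*)\le(\alpha+\epsilon)h(y^*)$.

Take $A$ from Lemma 3.1, and let the integer $\Gamma$ bound all entries of $A$ and $Au$. The finitely many matrices needed are built into the algorithm. Define

$$\gamma^k_j=\lfloor d(AF)_{kj}\rfloor,\qquad M=4\Gamma^2d,\qquad c=\sum_{k=1}^\kappa M^{k-1}\gamma^k,\qquad C=2\Gamma dM^{\kappa-1}.$$

For every $x\in\{0,1\}^d$ and $y=Fx$,

$$d(Ay)_k-d\le\gamma^k\cdot x\le d(Ay)_k. \tag{3}$$

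In particular, $\gamma^k\cdot x^*\le\Gamma d$ and $c\cdot x^*\le C$. The answer to $(c,C)$ therefore includes some $x$ with $c\cdot x=c\cdot x^*$.

For this $x$ we have $\gamma^\kappa\cdot x\le2\Gamma d$, so $(Ay)_\kappa\le3\Gamma$ by (3). Every row of $A$ is at most $\Gamma$ times the last row. Hence $\gamma^k\cdot x\le3\Gamma^2d<M$ for all $k$. Uniqueness of base-$M$ expansions gives $\gamma^k\cdot x=\gamma^k\cdot x^*$ for all $k$. Now (3) and Lemma 3.1 give $h(y)\le\alpha h(u)$.

Return the best solution found. To compare solutions, one may use a fixed rational polyhedral norm arbitrarily close to $h$ and absorb the loss by starting with a smaller $\epsilon$. There are $O(N)$ queries and $O(Nd^\kappa)$ solutions to compare, which gives the time bound. □

## 4. The General Formulation of the Lower Bound

### 4.1. Decoys

We first record, in finite form, the property that fewer than $\kappa$ equations cannot exclude all bad outcomes.

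**Definition 4.1.** A *template* consists of integers $1\le\kappa\le m$, a number $\rho\in\{1/2,1/4,\dots\}$, a rational $\sigma\in(0,1]$, and finitely many closed rational halfspaces $H_l\subseteq\mathbb R^m$. For every subspace $L$ of codimension less than $\kappa$, there must be $y\in\mathbf 1+L$ and an index $l$ such that

$$y+[-\sigma,\sigma]^m\subseteq H_l\cap[0,1/\rho]^m. \tag{4}$$

The template *avoids* $Q$ if no $H_l$ meets $Q\cap[0,1/\rho]^m$.

By Lemma A.1 in the appendix, every set $Q$ of positive index is avoided by a template with $\kappa=\kappa(Q)$.

Given a template, call $(n,\Lambda)$ *admissible* if $n$ is a power of eight, $\Lambda$ is a power of two, and

$$\Lambda\ge\frac{100\,m\log(mn)}{\rho\sigma},\qquad n\ge\Lambda^{120}. \tag{5}$$

For a fixed template and large $n$, we can take $\Lambda=O(\log n)$. Put

$$d=mn,\qquad \Delta=n/\Lambda^8,\qquad C_0=(n/\Lambda^{18})^\kappa.$$

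Divide the $d$ coordinates into blocks $B_1,\dots,B_m$ of size $n$, and define

$$\omega(x)=\frac{1}{\rho n}\bigl(x(B_1),\dots,x(B_m)\bigr).$$

A vector $x\in\{0,1\}^d$ is a *decoy* if $\omega(x)$ lies in some $H_l$. Let $X_0$ be the set of decoys. It is nonempty by (4), because $1/(\rho n)\le\sigma$. If the template avoids $Q$, no decoy has $\omega(x)\in Q$.

### 4.2. Matching the Weight of a Solution

A *test* is a vector $\phi\in\{-1,0,1\}^d$. We say that $x$ *passes* it if $|\phi\cdot(x-\rho\mathbf 1)|\le\Delta$. The following lemma is the main step of the paper.

**Lemma 4.2.** *Given a query $(c,C)$ with $C\le C_0$, one can compute a set $\Phi$ of at most $\Lambda$ tests with the following property. If $x\in\{0,1\}^d$ passes all tests in $\Phi$ and $c\cdot x\le C$, then some decoy has weight exactly $c\cdot x$. After the query is read, the computation takes time $C\,d^{O(1)}$, with an absolute exponent.*

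*Proof.* We express almost all weights in terms of a few generators, and reserve a small set of coordinates on which each generator can be added or subtracted many times. We then change the densities of the blocks and use the reserve to correct the weight exactly.

Call coordinate $j$ *light* if $c_j\le C/\Delta$, and *heavy* otherwise. A *relation* is a nonzero $s\in\{-1,0,1\}^d$ with $c\cdot s=0$. Any $\Lambda$ light coordinates support a relation. Indeed, their subset sums are integers in $[0,\Lambda n^m]$, and $2^\Lambda>\Lambda n^m+1$ by (5).

*Step 1: Remove weights with few representations.* A *switch for $j$* is a vector $s\in\{-1,0,1\}^d$ with at most $\Lambda$ nonzero entries and $c\cdot s=c_j$. Put

$$r=\Lambda\Delta=n/\Lambda^7,\qquad R=\Lambda^2r=n/\Lambda^5.$$

Start with the set $V$ of light coordinates. For each $j\in V$ with $c_j\ne0$, greedily collect up to $R$ switches for $j$ with pairwise disjoint supports in $V$. If the collection for some $j$ stops short of $R$, delete its supports from $V$ and begin a new round. After this deletion, $V$ supports no switch for $j$. In particular, $j$ has been deleted, since the unit vector $e_j$ is a switch for $j$.

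There are fewer than $\Lambda$ deletion rounds. Otherwise, the distinct coordinates $j_1,\dots,j_\Lambda$ responsible for the first $\Lambda$ rounds would support a relation. Let $j_k$ be the first of them in its support. The relation expresses $c_{j_k}$ as a signed sum of later weights. This is a switch for $j_k$ that survives round $k$, a contradiction.

Thus at most $\Lambda^2R=n/\Lambda^3$ coordinates are deleted. In the final set $V$, every $j$ with $c_j\ne0$ has $R$ disjoint switches supported in $V$.

*Step 2: Choose generators and tests.* Greedily choose a maximal set $G\subseteq V$ that supports no relation. Then $|G|<\Lambda$, and $c_g\ne0$ for $g\in G$. By maximality, there are coefficients $\phi^g_j\in\{-1,0,1\}$ with

$$c_j=\sum_{g\in G}\phi^g_jc_g\qquad(j\in V). \tag{6}$$

Set $\phi^g_j=0$ for $j\notin V$. Let $\Phi$ consist of the vectors $\phi^g$ and the indicator vector of the heavy coordinates.

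Each search in Steps 1 and 2 asks for a signed sum of at most $\Lambda$ light weights with a given value. Dynamic programming over partial sums in $[-\Lambda C,\Lambda C]$ solves it in time $C\,d^{O(1)}$, and there are $d^{O(1)}$ searches. This proves the time bound. The remaining steps only prove that a decoy exists.

*Step 3: Reserve switches.* Let $x$ be as in the statement. It has at most $\Delta$ ones on heavy coordinates. Since it passes the test for these coordinates, there are at most $2\Delta/\rho\le n/\Lambda^7$ of them.

For each $g\in G$, reserve $r$ switches for $g$ in $V$, with all supports pairwise disjoint. This can be done greedily. At every stage fewer than $\Lambda^2r=R$ coordinates have been used, so one of the $R$ disjoint switches for $g$ is untouched.

Let $V_i$ be the set of coordinates in $V\cap B_i$ that lie in no reserved switch. Then

$$|B_i\setminus V_i|\le n/\Lambda^7+n/\Lambda^3+n/\Lambda^5\le n/\Lambda^2. \tag{7}$$

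*Step 4: Choose new densities.* Let $\beta_{gi}=\sum_{j\in V_i}\phi^g_j$, and let $\bar\beta_{gi}$ be an integer nearest to $\beta_{gi}/\Delta$. Then $|\bar\beta_{gi}|\le\Lambda^8$. Define $w\in\mathbb Z^m$ by

$$w_i=\sum_{g\in G}\bar\beta_{gi}c_g,$$

so that $|w_i|\le\Lambda^9C/\Delta$.

Put $Z=\Delta/\Lambda=n/\Lambda^9$. Call $z\in\mathbb Z^m$ *short* if $w\cdot z=0$ and $\|z\|_\infty\le Z$. Every set $I$ of $\kappa$ indices supports a nonzero short vector. To see this, note that the number of values of $\sum_{i\in I}w_iz_i$ on $\{0,\dots,Z\}^I$ is at most

$$\kappa\Lambda^8C+1\le\Lambda^9C_0\le Z^\kappa<(Z+1)^\kappa.$$

Two points therefore have the same value, and their difference is short.

Let $L$ be the real span of the short vectors. Any $\kappa$ distinct unit vectors are dependent in $\mathbb R^m/L$, so $L$ has codimension less than $\kappa$. Take $y\in\mathbf 1+L$ as in (4). Express $\rho\Delta(y-\mathbf 1)$ in a basis of $L$ consisting of short vectors, and round the coefficients to integers. This gives $z\in\mathbb Z^m$ with

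$$w\cdot z=0,\qquad \|z-\rho\Delta(y-\mathbf 1)\|_\infty\le mZ.$$

Set $p_i=\rho+z_i/\Delta$. Then

$$|p_i-\rho y_i|\le m/\Lambda\le\rho\sigma/100. \tag{8}$$

Since $\sigma\le y_i\le1/\rho-\sigma$, we have $p_i\in[0,1]$, and hence $|z_i|\le\Delta$.

*Step 5: Construct a vector with these densities.* Choose a random $x'\in\{0,1\}^d$ by the following independent choices.

- Outside $V$, let $x'$ agree with $x$.
- Set each coordinate in $V_i$ to one with probability $p_i$.
- On the support of a reserved switch $s$, use one of three patterns. With probability $\rho$, put ones exactly where $s_j=1$, and call the switch *up*. With probability $\rho$, put ones exactly where $s_j=-1$, and call it *down*. Otherwise put zeros throughout.

Every reserved coordinate has mean $\rho$. Consequently,

$$\mathbb E[\phi^g\cdot x']=\rho\,\phi^g\cdot\mathbf 1+\sum_i z_i\beta_{gi}/\Delta. \tag{9}$$

We claim that some outcome has all of the following properties:

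(a) For every $g$, the value $\phi^g\cdot x'$ is within $\Delta$ of its mean.

(b) For every $i$, the value $x'(V_i)$ is within $\Delta$ of $p_i|V_i|$.

(c) For every $g$, at least $\rho r/2$ of its switches are up and at least $\rho r/2$ are down.

The variables in (a) and (b) have variance at most $d\Lambda^2$. By Chebyshev's inequality, each of these conditions fails with probability at most $d\Lambda^2/\Delta^2\le\Lambda^{19}/n$. Each count in (c) is binomial with mean $\rho r$, and is too small with probability at most $4/(\rho r)\le\Lambda^8/n$. There are at most $4\Lambda$ conditions, so (5) proves the claim. Fix such an outcome.

*Step 6: Correct the weight.* Define the integers

$$k_g=\phi^g\cdot(x'-x)-\sum_i z_i\bar\beta_{gi}.$$

Using (9), property (a), the test $\phi^g$ for $x$, and $|z_i|\le\Delta$, we get

$$|k_g|\le2\Delta+m\Delta/2\le\rho r/2.$$

Since $x'$ and $x$ agree outside $V$, equation (6) gives

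$$c\cdot(x'-x)=\sum_g c_g\,\phi^g\cdot(x'-x)=\sum_g c_gk_g+w\cdot z=\sum_g c_gk_g.$$

Turning a switch for $g$ from up to down lowers the weight by $c_g$, and the reverse change raises it by $c_g$. By (c), we can turn $|k_g|$ switches in the required direction for every $g$. The resulting vector $x''$ satisfies $c\cdot x''=c\cdot x$.

These changes do not touch the sets $V_i$. By (b) and (7), we have $|x''(B_i)-p_in|\le2n/\Lambda^2$. Together with (8), this gives $\|\omega(x'')-y\|_\infty\le\sigma$. By (4), $x''$ is a decoy. □

### 4.3. The Oracle Bound

In the oracle model, the algorithm learns about $X$ only through queries. It must succeed whichever correct answers it receives.

**Theorem 4.3.** *Fix a monotone norm $h$ and $\alpha\ge1$, and let $\kappa=\kappa_h(\alpha)$. Consider a randomized oracle algorithm for (1) that makes at most $\exp(d/\log^{19}d)$ queries, each with $C\le(d/\log^{19}d)^\kappa$. Along an infinite sequence of dimensions $d$, its worst-case probability of finding an $\alpha$-approximate solution tends to zero.*

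*Proof.* Choose $u$ with $\kappa(Q_u)=\kappa$, and a template with this $\kappa$ that avoids $Q_u$. Take large admissible $n$ with $\Lambda=O(\log n)$. Every permitted query then has $C\le C_0$.

Let $x^*$ be uniformly random among the vectors with exactly $\rho n$ ones in each block. Set $X=X_0\cup\{x^*\}$ and $f_i=u_i\omega_i$. The solution $x^*$ has value $h(u)$, while every decoy has value greater than $\alpha h(u)$. Thus the algorithm must return $x^*$.

For each target, let the oracle return the lexicographically first decoy of that weight, if there is one. By Lemma 4.2, its answer for $X$ equals its answer for $X_0$ unless $x^*$ fails one of the tests of the query.

Hoeffding's (1963) inequality states that a sum of $k$ samples from a population in $[-1,1]$, drawn without replacement, deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2k)}$. Apply it in each block with $k=\rho n$ and $t=\Delta/m$. A fixed test fails with probability at most $2m\exp(-n/\Lambda^{18})$.

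Fix the random choices of the algorithm and consider its run on $X_0$, cut off if it violates the limits on queries. This run does not depend on $x^*$. By a union bound over its queries and their tests, the run on $X$ is identical with probability $1-o(1)$. Its output equals $x^*$ with probability $o(1)$. Averaging over the random choices proves the theorem. □

## 5. Lower Bounds on the Running Time

### 5.1. Replacing the Oracle by an Algorithm

Let $q=n^{1/3}$, which is a power of two. Identify each block with $\mathbb F_q^3$, and fix a set $S\subseteq\mathbb F_q$ of size $\rho q$. For $\tau\in\{0,1\}^\nu$ with $\nu\le\Lambda$, let $P_\tau$ be the polynomial over $\mathbb F_q$ with coefficient vector $\tau$. Define the *codeword* $x^\tau$ by setting, in every block,

$$x^\tau_{(\theta,\lambda,\mu)}=1\quad\Longleftrightarrow\quad\lambda P_\tau(\theta)+\mu\in S.$$

Each block has exactly $\rho n$ ones, so $\omega(x^\tau)=\mathbf 1$. By Lemma A.2, all codewords that fail a given test can be listed in time $d^{O(1)}$, and $\tau$ can be recovered from $x^\tau$ in time $n\Lambda^{O(1)}$.

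A *coded instance* consists of a template, an admissible pair $(n,\Lambda)$ with $n$ in unary, and a Boolean circuit $\psi$ with $\nu$ inputs and encoding length $|\psi|$, where $\nu\le|\psi|\le\Lambda$. Its feasible set is

$$X=X_0\cup\{x^\tau:\psi(\tau)=1\}.$$

**Lemma 5.1.** *Let $\Pi$ be a set of coded instances. Suppose that one algorithm lists all satisfying assignments of $\psi$, for every instance of $\Pi$, in time $C_0^a$ times a polynomial in the instance length. Then $\Pi$ has degree $a$.*

*Proof.* Consider a query $(c,C)$. For each halfspace $H_l$, the condition $\omega(x)\in H_l$ is one linear inequality $v\cdot x\ge v_0$. The knapsack recursion maximizes $v\cdot x$ subject to $c\cdot x=K$, for all $K\le C$, in time $C$ times a polynomial. This finds a decoy of every weight at most $C$ that decoys attain.

If $C>C_0$, list all satisfying assignments and evaluate their codewords. This takes time $C^a$ times a polynomial.

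If $C\le C_0$, compute the tests of Lemma 4.2 and list the codewords that fail at least one. Evaluate those whose assignments satisfy $\psi$. Any other feasible codeword of weight at most $C$ passes all tests, so its weight has already been attained by a decoy. □

### 5.2. The Main Theorem

We use two published results.

*Universal search* (Levin 1973). There is a deterministic algorithm $\mathcal U$ that finds a satisfying assignment of every satisfiable circuit $\psi$, in $T(\psi)$ steps say, with the following property. If a deterministic algorithm $\mathcal R$ finds one in $t$ steps, then

$$T(\psi)\le t\,(|\psi|+\log t)^{O(1)}, \tag{10}$$

where the constant depends only on $\mathcal R$.

*Unique solutions* (Valiant and Vazirani 1986). If a polynomial-time algorithm finds the satisfying assignment of every circuit that has exactly one, then NP = RP.

Let $\Pi_a$ be the set of coded instances, over all templates, in which $\psi$ has exactly one satisfying assignment and $T(\psi)\le C_0^a$. By Lemma 5.1, with $\mathcal U$ as the listing algorithm, $\Pi_a$ has degree $a$. We do not claim that its instances are recognizable in polynomial time.

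**Theorem 5.2.** *Assume NP ≠ RP. Let $Q$ have index $\kappa\ge1$, and fix a template with this $\kappa$ that avoids $Q$. For every $a\ge1$ and $\delta>0$, no deterministic algorithm finds $x\in X$ with $\omega(x)\in Q$ in time $O(d^{a\kappa-\delta})$ on all instances of $\Pi_a$ with this template.*

*Proof.* Suppose that $\mathcal A$ is such an algorithm. We may assume $a\kappa-\delta\ge1$, since it must write $d$ bits. We use $\mathcal A$ to speed up universal search.

Define an algorithm $\mathcal R$ as follows. Given $\psi$, it tries $n=8,8^2,\dots$ in turn. In each round, it takes the least power of two $\Lambda\ge|\psi|$ satisfying the first inequality of (5). Thus $\Lambda=O(|\psi|+\log n)$. If $n\ge\Lambda^{120}$, it runs $\mathcal A$ on the resulting coded instance, cutting it off at its time bound. It then tries to decode the output, and stops if this yields a satisfying assignment. A round takes time $n^{a\kappa-\delta}\Lambda^{O(1)}$.

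Let $\psi$ have exactly one satisfying assignment, and write $T=T(\psi)$. The coded instance belongs to $\Pi_a$ as soon as

$$n\ge\max\{\Lambda^{120},\ \Lambda^{18}T^{1/(a\kappa)}\}.$$

This happens for some $n\le T^{1/(a\kappa)}(|\psi|+\log T)^{O(1)}$. In that round $\mathcal A$ must return the feasible codeword, because no decoy has $\omega(x)\in Q$. Hence $\mathcal R$ succeeds within $T^{1-\delta/(a\kappa)}(|\psi|+\log T)^{O(1)}$ steps. By (10),

$$T\le T^{1-\delta/(a\kappa)}(|\psi|+\log T)^{O(1)}.$$

It follows that $T\le|\psi|^{O(1)}$. Thus $\mathcal U$ runs in polynomial time on all uniquely satisfiable circuits, and NP = RP. □

**Corollary 5.3.** *Assume NP ≠ RP. For every $a\ge1$, every monotone norm $h$, and all $\alpha\ge1$ and $\delta>0$, no deterministic algorithm solves (1) on $\Pi_a$ within ratio $\alpha$ in time $O(N^{a\kappa_h(\alpha)-\delta})$.*

*Proof.* Choose $u$ with $\kappa(Q_u)=\kappa_h(\alpha)$, fix a template with this index that avoids $Q_u$, and set $f_i=u_i\omega_i$. Then $N=O(d\log d)$. The feasible codeword has value $h(u)$, so every $\alpha$-approximate solution has $\omega(x)\in Q_u$. Apply Theorem 5.2 with $\delta/2$. □

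The promise can be removed at the price of a stronger assumption. For a fixed template, take all coded instances with $2^\nu\le C_0^a$. They are recognizable in polynomial time, and exhaustive search gives degree $a$ with a polynomial independent of the template. The same reduction, with $2^\nu$ in place of $T$, turns an algorithm with exponent $a\kappa-\delta$ into one for circuit satisfiability with running time $2^{(1-\delta')\nu}|\psi|^{O(1)}$, for some $\delta'>0$.

## 6. Lower Bounds for Robust Optimization

### 6.1. The Maximum and the $\ell_p$ Norms

To compute the index of the maximum, we remove bases of maximum volume one after another. Such bases are the barycentric spanners of Awerbuch and Kleinberg (2008). Their repeated removal is analogous to the removal of forests by Nagamochi and Ibaraki (1992).

**Lemma 6.1.** *Let $L\subseteq\mathbb R^m$ have codimension $t$, and let $k$ be a positive integer with $kt<m$. Then some $y\in\mathbf 1+L$ has one coordinate equal to $k+1$ and all others in $[0,2]$.*

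*Proof.* Write $L=\ker A$, where $A$ has $t$ rows and columns $A_1,\dots,A_m$. For $l=1,\dots,k$, choose among the columns not yet used a basis of their span that has maximum volume. Let $J_l$ be its index set. At most $kt$ columns are used, so some column $i$ remains.

By Cramer's rule and maximality, for each $l$ we can write $A_i=\sum_{j\in J_l}\lambda_jA_j$ with $|\lambda_j|\le1$. The sets $J_l$ are disjoint, so

$$y=\mathbf 1+ke_i-\sum_{l=1}^k\sum_{j\in J_l}\lambda_je_j$$

has the required properties. □

**Corollary 6.2.** *For the maximum norm, $\kappa_h(\alpha)=\lceil m/\lfloor\alpha\rfloor\rceil$. For the $\ell_p$ norm with $1<p<\infty$ and $p'=p/(p-1)$,*

$$m/\alpha^{p'}\le\kappa_h(\alpha)\le\lceil m/\lfloor\alpha^{p'}\rfloor\rceil.$$

*Proof.* Divide the indices into $\lceil m/k\rceil$ groups of size at most $k$, and let $L$ consist of the vectors that sum to zero on every group. Each nonnegative $y\in u+L$ satisfies $\|y\|_\infty\le k\|u\|_\infty$. By Hölder's inequality, it also satisfies $\|y\|_p\le k^{1/p'}\|u\|_p$. Taking $k=\lfloor\alpha\rfloor$ and $k=\lfloor\alpha^{p'}\rfloor$, respectively, gives the upper bounds.

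For the lower bounds take $u=\mathbf 1$. The bound for the maximum follows from Lemma 6.1 with $k=\lfloor\alpha\rfloor$. For $\ell_p$, suppose that $L$ has codimension $t$ and satisfies (2). A vertex of the polytope $(\mathbf 1+L)\cap\mathbb R_+^m$ that maximizes the coordinate sum has at most $t$ nonzero coordinates and sum at least $m$. Hence $m/t^{1/p'}\le\alpha m^{1/p}$, which gives $t\ge m/\alpha^{p'}$. □

If $\alpha>1$ is not an integer, Theorem 3.2 applied to $\lfloor\alpha\rfloor$ attains ratio $\alpha$ itself. Assuming NP ≠ RP, the optimal deterministic exponent for the min-max objective on $\Pi_a$ is then $a\lceil m/\lfloor\alpha\rfloor\rceil$, up to an additive constant independent of $m$ and $\alpha$.

### 6.2. An Unbounded Number of Scenarios

**Theorem 6.3.** *There is a problem of degree one, with instances recognizable in polynomial time, for which the following hold for minimizing $\max_i f_i(x)$ when $m$ is part of the input and all objective coefficients are zero or one.*

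(i) *For every $\delta\in(0,1)$, approximation within $m^{1-\delta}$ is NP-hard.*

(ii) *Unless FPT = W[P], there is no $(m/\ell(m))$-approximation with running time $g(m)N^{O(1)}$, where $g$ is computable and $\ell$ is a computable, nondecreasing, unbounded function with positive integer values.*

*Proof.* For $\kappa\ge1$ and a power of two $k\ge4$, put

$$m=k\kappa,\qquad\rho=1/k,\qquad\sigma=1/2,\qquad H_i=\{y:y_i\ge k/2\}\quad(1\le i\le m).$$

This is a template. Indeed, if $L$ has codimension less than $\kappa$, the midpoint of $\mathbf 1$ and the point given by Lemma 6.1 satisfies (4).

Take all coded instances with these templates and $2^\nu\le C_0$. They are recognizable in polynomial time, and Lemma 5.1 with exhaustive search gives degree one. Let $f_i(x)=x(B_i)$. The optimum is at most $\rho n$ if $\psi$ is satisfiable, and at least $(k/2)\rho n$ otherwise. Any ratio below $k/2$ therefore decides satisfiability.

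Given $k,\kappa$ and $\psi$, we can satisfy (5) with $n=\Lambda^{120}$ and some $\Lambda\ge|\psi|$ polynomial in $m+|\psi|$. Then $C_0\ge|\psi|^\kappa$, so we obtain an instance whenever $\nu\le\kappa\log|\psi|$.

For (i), take $\kappa=\nu$ and the least permitted $k$ with $k^\delta>2\nu$. The reduction is polynomial, and $m^{1-\delta}<k/2$.

For (ii), use satisfiability of circuits with at most $\kappa\log|\psi|$ inputs, which is W[P]-complete with parameter $\kappa$ (see Flum and Grohe 2006, Chapter 3). Choose $k$, computably from $\kappa$, such that $\ell(k\kappa)>2\kappa$. Then $m/\ell(m)<k/2$, and $m$ depends only on $\kappa$. □

## 7. Lower Bounds for Max-Min, Product and Rational Objectives

Theorem 5.2 also applies to objectives in the framework of Mittal and Schulz that are not norms. For maximization, ratio $\alpha$ means a value of at least $1/\alpha$ times the optimum. In both proofs below, the inputs have length $N=O(d\log d)$.

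**Corollary 7.1.** *Assume NP ≠ RP, and fix $a,m,\alpha\ge1$ and $\delta>0$. On $\Pi_a$, no deterministic algorithm with running time $O(N^{am-\delta})$ attains ratio $\alpha$ for any of the following objectives:*

(i) *maximizing $\min_i f_i(x)$;*

(ii) *maximizing $\prod_i f_i(x)$;*

(iii) *minimizing a sum of $m$ ratios of positive affine functions.*

*Proof.* Take $f=\omega$. In (iii), use $\sum_i1/(v_0+f_i(x))$ with $v_0=1/(\lceil\alpha\rceil m)$. In each case, let $Q$ be the set of $y\ge0$ whose value is no more than a factor $\alpha$ worse than the value at $\mathbf 1$. This set is closed and convex, and contains no point with a zero coordinate.

Every line through $\mathbf 1$ meets the boundary of $\mathbb R_+^m$, so $\kappa(Q)=m$. Since the feasible codeword has $\omega=\mathbf 1$, every $\alpha$-approximate solution has $\omega(x)\in Q$. Apply Theorem 5.2. □

**Corollary 7.2.** *Assume NP ≠ RP, and fix $a,m,\alpha\ge1$ and $\delta>0$. Consider assortment optimization under a mixture of $m$ logit models, with feasible assortments given by an instance of $\Pi_a$. No deterministic algorithm attains ratio $\alpha$ in time $O(N^{a\lceil m/\alpha\rceil-\delta})$, even if all profits are one.*

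*Proof.* Let the customer classes be equally likely. Class $i$ has preference weight $1/(\rho n)$ for each product in $B_i$, zero for the other products, and $v_0>0$ for making no purchase. With $y=\omega(x)$, the expected profit is the concave function

$$P(y)=\frac1m\sum_{i=1}^m\frac{y_i}{v_0+y_i}.$$

Let $t=\lceil m/\alpha\rceil-1$. Choose a rational $v_0$ so small that $t/m<P(\mathbf 1)/\alpha$, and set $Q=\{y\ge0:P(y)\ge P(\mathbf 1)/\alpha\}$.

If $L$ has codimension at most $t$, then $(\mathbf 1+L)\cap\mathbb R_+^m$ has a vertex with at most $t$ nonzero coordinates. Its profit is at most $t/m$, so it lies outside $Q$. Hence $\kappa(Q)\ge t+1$, and Theorem 5.2 applies. □

## 8. Conclusion

For a fixed monotone norm and constant accuracy, the index $\kappa_h(\alpha)$ governs the cost of reducing many objectives to the exact problem. Allowing an arbitrarily small loss in the ratio, it determines the necessary size of the targets up to polylogarithmic factors. Unless NP = RP, it also determines the worst-case deterministic exponent over problems of a given degree, promise problems included, up to an additive constant.

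Two questions remain. First, we do not know a natural problem that attains these bounds. Second, our notion of degree charges once for all targets up to $C$. If a single target $K$ costs $K^a$ times a polynomial, our results place the worst-case exponent only between $a\kappa$ and $(a+1)\kappa+O(1)$.

## Appendix

**Lemma A.1.** *Let $Q\subseteq\mathbb R_+^m$ be closed and convex, with $\mathbf 1\in Q$ and $\kappa=\kappa(Q)\ge1$. Then some template with this $\kappa$ avoids $Q$.*

*Proof.* It suffices to consider subspaces of codimension exactly $\kappa-1$, since every larger subspace contains one. For each such $L$, there is a nonnegative point $y_L\in(\mathbf 1+L)\setminus Q$. Moving it slightly toward $\mathbf 1$ makes it strictly positive and keeps it outside $Q$. Choose a rational $\sigma_L\in(0,1]$ such that the cube

$$D_L=y_L+[-2\sigma_L,2\sigma_L]^m$$

lies in $\mathbb R_+^m\setminus Q$.

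The subspaces $L'$ for which $\mathbf 1+L'$ meets $y_L+(-\sigma_L,\sigma_L)^m$ form an open neighborhood of $L$ in the Grassmannian. By compactness, finitely many of these neighborhoods cover it. Let $\sigma$ be the least of the corresponding $\sigma_L$, and choose $\rho$ so that the corresponding cubes lie in $[0,1/\rho]^m$.

Each of these cubes is disjoint from the compact convex set $Q\cap[0,1/\rho]^m$. It therefore lies in a closed rational halfspace disjoint from that set. These halfspaces satisfy (4). □

The next proof uses the following theorem of Guruswami and Sudan (1999). Given $s$ distinct points of $\mathbb F_q^2$ and an integer $k\ge1$, all polynomials of degree at most $k$ whose graphs contain more than $\sqrt{ks}$ of the points can be listed deterministically in time polynomial in $s$ and $q$.

**Lemma A.2.** *Given a test $\phi$, all assignments $\tau$ for which $x^\tau$ fails $\phi$ can be listed in time $d^{O(1)}$. Moreover, $\tau$ can be recovered from $x^\tau$ in time $n\Lambda^{O(1)}$.*

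*Proof.* For $v\in\mathbb F_q$, let $\Psi_v$ be the real vector indexed by $\mathbb F_q^2$ whose entry at $(\lambda,\mu)$ is $1-\rho$ if $\lambda v+\mu\in S$, and $-\rho$ otherwise. For $v\ne v'$, the map $(\lambda,\mu)\mapsto(\lambda v+\mu,\lambda v'+\mu)$ is a bijection. Hence the vectors $\Psi_v$ are pairwise orthogonal. They are nonzero and have Euclidean norm at most $q$.

Put $\eta=\Lambda^{-9}$. If $x^\tau$ fails $\phi$, then some block contributes more than $\Delta/m\ge\eta q^3$ in absolute value to $\phi\cdot(x^\tau-\rho\mathbf 1)$. We try every block. Writing $\phi_\theta$ for the part of $\phi$ in that block with first index $\theta$, we have

$$\sum_{\theta\in\mathbb F_q}\bigl|\phi_\theta\cdot\Psi_{P_\tau(\theta)}\bigr|>\eta q^3. \tag{11}$$

Mark the point $(\theta,v)$ if $|\phi_\theta\cdot\Psi_v|\ge\eta q^2/2$. Bessel's inequality gives $\sum_v(\phi_\theta\cdot\Psi_v)^2\le q^4$ for each $\theta$, so at most $4q/\eta^2$ points are marked. Each term in (11) is at most $q^2$, so the graph of $P_\tau$ contains more than $\eta q/2$ marked points.

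Since $q\ge\Lambda^{40}$, we have $\eta^4q>16\Lambda$, and therefore

$$\eta q/2>\sqrt{\Lambda\cdot4q/\eta^2}.$$

The Guruswami–Sudan algorithm with $k=\Lambda$ thus lists $P_\tau$. We keep the listed polynomials that come from assignments whose codewords fail $\phi$.

To recover $\tau$ from $x^\tau$, determine $P_\tau(\theta)$ for $\Lambda$ values of $\theta$ by comparing the corresponding part of one block with each of the $q$ distinct patterns $\Psi_v+\rho\mathbf 1$. Then interpolate. This takes time $q^3\Lambda^{O(1)}$. □
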